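# Reinforcement Learning with a Convex Optimal Q Function from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexity is known to halve the state dimension and remove the action dimension in the sample-complexity exponent of continuous reinforcement learning. That result needs a generative model and a Bellman operator that preserves convexity. We remove both requirements. Assuming only that $Q^\star$ is convex and Lipschitz, we give a learner that follows one uninterrupted trajectory and has regret $\widetilde O(T^{1-1/\alpha})$, where $\alpha=2+d_s/2+1/4$. The extra quarter is real: for $d_s\ge12$ and a large enough discount factor, every learner has $\alpha\ge2+d_s/2+1/4-3/(d_s+1)$. For $d_s=1$, the minimax regret is $\widetilde\Theta(T^{3/5})$ in every action dimension. With a generative model, convexity of $Q^\star$ alone gives the optimal exponent $2+d_s/2$. Learning on a trajectory therefore costs at most a quarter in the accuracy exponent, and this cost is attained as the state dimension grows.

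**Keywords.** Online reinforcement learning, convex value functions, realizability, minimax regret.

## 1 Introduction

Optimal costs in inventory, storage, and constrained linear control are convex and usually nonsmooth. Anonymous (2026) determined the statistical value of this structure. If Bellman updates preserve convex Lipschitz functions, then $\widetilde\Theta(\varepsilon^{-2-d_s/2})$ generative-model samples are necessary and sufficient for an $\varepsilon$-optimal policy. That work leaves learning from trajectories open.

Both assumptions are central to its method. Samples are placed at carefully chosen proximal anchors, and these anchors can be found because every Bellman target is convex. A learner operating a real system cannot choose its states. It must also decide whether unvisited states are worth reaching, which requires lower confidence bounds on cost. Such bounds need not be convex, even when the true values are.

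We ask how much of the benefit survives when the learner sees one trajectory and knows only that $Q^\star$ is convex. We say that regret $\widetilde O(T^{1-1/\alpha})$ has *exponent* $\alpha$, since average regret reaches $\varepsilon$ after $\widetilde O(\varepsilon^{-\alpha})$ steps. There are three results.

**Learning without a simulator or Bellman closure.** We attain exponent $2+d_s/2+1/4$ with no assumption on the transition kernel. The standard exponent for Lipschitz $Q^\star$ is $2+d_s+d_a$ (Sinclair et al., 2019). The main tool is a counting theorem for the states visited while a convex confidence set shrinks.

**A lower bound that identifies the quarter.** In high dimension and at a large enough discount factor, we show that this exponent is optimal to within $3/(d_s+1)$. The environment can expose many sharp corners of the visited region in succession. Convexity gives little information at a corner, so each must be searched while it is exposed.

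**Optimal generative-model learning without Bellman closure.** With a simulator, exponent $2+d_s/2$ holds under our weaker assumption. The two access models are thus polynomially separated on the same class of MDPs.

## 2 Continuous MDPs with a Convex Optimal Q Function

We use the geometry of Anonymous (2026) and write $d=d_s\ge1$, $m=d_a\ge1$, and $H=(1-\gamma)^{-1}$. The feasible set $\mathcal X=\{(s,a):s\in\mathcal S,\ a\in\mathcal A(s)\}\subset\mathbb R^{d+m}$ is known, compact, and convex. We rescale it to lie in the unit ball. The map $s\mapsto\mathcal A(s)$ is $L_A$-Lipschitz in Hausdorff distance. Observed costs lie in $[0,1]$, and their laws and the transition kernel are unknown. The optimal discounted costs are $Q^\star$ and $V^\star$.

**Assumption 2.1 (Convex realizability).** *$Q^\star$ is convex and $L$-Lipschitz on $\mathcal X$ for a known $L\ge1$.*

Each of the two Bellman-convexity conditions of Anonymous (2026) implies this assumption. It allows discontinuous costs and transitions.

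Starting from an arbitrary $S_1$, the learner plays $A_t\in\mathcal A(S_t)$ and observes a cost $C_t$ and the next state $S_{t+1}$. There are no resets. The regret is
$$R_T=\sum_{t=1}^T\big(Q^\star(S_t,A_t)-V^\star(S_t)\big).$$

Constants $c,C$ may depend on $d,m,L,L_A,\gamma$. The symbols $\lesssim$ and $\widetilde O$ hide a factor $C\log^CT$, or $C\log^C(1/\varepsilon)$ in sample bounds. We take $T$ large, write $|E|$ for volume, and make all selections measurably.

## 3 Single-Trajectory Learning via Calibrated Convex Elimination

### 3.1 Obstacles to Optimistic Fitted Iteration

Under Assumption 2.1, there is no unbiased label for $Q^\star$. An optimistic Bellman label is biased downward, and a realized return is biased upward. Convex extrapolation amplifies these biases, and a constant amplification at each step can overwhelm the discount factor.

Our learner forecasts both labels before acting. If some action has a forecast Bellman error that is small compared with its forecast excess return, the learner plays it and discounting absorbs the error. Otherwise the two forecasts, measured from the optimistic value, agree up to a constant factor. The learner then explores, and this accuracy is enough to eliminate candidates.

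### 3.2 Calibrated Convex Elimination

**Extension to all actions.** Put $K=2L(2+L_A)$ and
$$Q(x)=\min_{x'\in\mathcal X}\{Q^\star(x')+K\|x-x'\|\},\qquad V(s)=\min_{a\in\mathbb R^m}Q(s,a).$$
Both functions are convex and $K$-Lipschitz. For $s\in\mathcal S$, let $\bar a$ be the projection of $a$ onto $\mathcal A(s)$, and let $r=\|a-\bar a\|$. A point of $\mathcal X$ at distance $\varrho$ from $(s,a)$ has $\varrho\ge r/(1+L_A)$ and lies within $(2+L_A)\varrho$ of $(s,\bar a)$. Hence
$$Q^\star(s,\bar a)+Lr\le Q(s,a)\le Q^\star(s,\bar a)+Kr. \tag{1}$$
In particular, $V=V^\star$ on $\mathcal S$. The learner selects $a_t\in\mathbb R^m$, plays $A_t=\bar a_t$, and sets $r_t=\|a_t-A_t\|$.

**Plausible actions.** Let $\mathcal F_1$ consist of the convex $K$-Lipschitz functions $g$ on $\mathbb R^{d+m}$ with $g(x)\ge(\|x\|-1)_+$ everywhere and $g\le H$ on $\mathcal X$. This set is convex, is compact under locally uniform convergence, and contains $Q$. Given the current candidates $\mathcal F_t$, define
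$$\ell_t=\min_{g\in\mathcal F_t,\,a}g(S_t,a),\qquad O_t(\tau)=\{a:g(S_t,a)\le\ell_t+\tau\text{ for some }g\in\mathcal F_t\}.$$
The set $O_t(\tau)$ has positive volume and lies in the ball of radius $1+H+\tau$.

Let $\theta=\min\{(1-\gamma)/2,1/K\}$, and let $\kappa$ be the least power of two above $25/\theta$. Let $\mu_t$ be the average of the uniform distributions on $O_t(\tau)$ over the powers of two $\tau\in[1/T,4\kappa H]$.

**Labels and forecasts.** With $D=\lceil H\log T\rceil$, define
$$Z_t=\sum_{i=0}^{D-1}\gamma^iC_{t+i}+\gamma^DH,\qquad Y_t^-=C_t+\gamma\ell_{t+1}+Lr_t,\qquad Y_t^+=Z_t+Kr_t.$$
For the analysis, extend the trajectory by $D$ arbitrary steps. The labels lie in $[0,B]$, where $B=H+K(6\kappa H+1)$, and are available at time $t+D$.

For every action, the learner forms forecasts $u_t^\pm(a)\in[0,B]$ and a *record*
$$\zeta_t(a)=(S_t,a,\ell_t,u_t^-(a),u_t^+(a))\in\Omega=[-B,B]^{d+m+3}.$$
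We drop the argument when $a=a_t$.

**Polyhedral tests.** Let $\Sigma$ be a nonempty subset of $\Omega$ cut out by at most $d+m+8$ linear inequalities. Move its vertices by at most $1/T$ to a fixed grid, and call their hull $\Sigma'$. The *test* of $\Sigma$ is
$$\psi=\min\{1,(2-T\operatorname{dist}(\cdot,\Sigma'))_+\}.$$
It equals one on $\Sigma$ and vanishes beyond distance $3/T$ from it. The set $\Psi$ of all tests has size $T^{O(1)}$. Write $n_t(\psi)=\sum_{j\le t}\psi(\zeta_j)$.

Section C.1 constructs forecasts that always satisfy, for all $t$ and $\psi$,
$$\Big|\sum_{j\le t}\psi(\zeta_j)(Y_j^\pm-u_j^\pm)\Big|\le\Lambda\sqrt{1+n_t(\psi)},\qquad\Lambda=C\log^2T. \tag{2}$$
A candidate $g$ survives round $t$ if, for every $\psi\in\Psi$,
$$\max\Big\{\sum_{j\le t}\psi(\zeta_j)\big(u_j^--g(S_j,a_j)\big),\ \sum_{j\le t}\psi(\zeta_j)\big(g(S_j,a_j)-u_j^+\big)\Big\}\le3\Lambda\sqrt{1+n_t(\psi)}. \tag{3}$$

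**Algorithm 1: Calibrated Convex Elimination (CCE).** Given $T$ and $\varepsilon$, repeat for $t=1,\dots,T$:

1. Compute $\ell_t$, $\mu_t$, and the forecasts.
2. Call $a$ *easy* if $u_t^-(a)-\ell_t\le\varepsilon+\theta(u_t^+(a)-\ell_t)_+$. If easy actions have positive $\mu_t$-mass, let $p_t$ be $\mu_t$ conditioned on them.
3. Otherwise call the round *hard*. Put $e_t(a)=\max\{u_t^-(a),u_t^+(a)\}-\ell_t$ and $p_t(da)=\omega_t\mu_t(da)/e_t(a)$, where $\omega_t$ normalizes $p_t$.
4. Draw $a_t\sim p_t$ and play its projection.
5. Let $\mathcal F_{t+1}$ consist of the members of $\mathcal F_t$ satisfying (3). If there are none, keep $\mathcal F_t$.

We call $\omega_t$ the *weight* of a hard round. In such a round,
$$u_t^--\ell_t\ge\max\{\varepsilon,\theta e_t\}\quad\mu_t\text{-a.e.},\qquad\int e_t\,dp_t=\omega_t\in[\varepsilon,B]. \tag{4}$$

### 3.3 Regret Guarantees

**Theorem 3.1 (Single-trajectory upper bound).** *Let $\alpha=2+d/2+1/4$ for $d\ge2$, and let $\alpha=5/2$ for $d=1$. Under Assumption 2.1, CCE with $\varepsilon=T^{-1/\alpha}$ satisfies*
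$$\mathbb ER_T=\widetilde O(T^{1-1/\alpha}).$$

**Discussion.** The theorem needs no mixing, coverage, or closure condition, and its exponent does not involve $m$. If the learner can restart from a distribution $\nu$, it also gives a policy that is $\varepsilon$-optimal from $\nu$ in expectation after $\widetilde O(\varepsilon^{-\alpha})$ steps (section C.6). The guarantee is statistical. We do not give an efficient implementation, and the logarithmic power grows with both dimensions.

**Theorem 3.2 (Single-trajectory lower bounds).** *For each $d,m,\gamma$, there are a product domain and constants $L,c>0$ such that the following hold for every learner and every large $T$.*

*(a) Some Bellman-convex MDP forces $\mathbb ER_T\ge cT^{1-1/(2+d/2)}$.*

*(b) If $d\ge12$ and $\gamma\ge(m+1)^{-1/d^3}$, some MDP satisfying Assumption 2.1 forces*
$$\mathbb ER_T\ge cT^{1-1/\alpha'},\qquad\alpha'=2+\frac d2+\frac14-\frac3{d+1}.$$

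Part (a) matches Theorem 3.1 when $d=1$. The condition in (b) holds for $m=1$ when $\gamma$ is near one, and for any $\gamma>0$ when $m$ is large. In that regime, the minimax exponent is $2+d/2+1/4-O(1/d)$ and strictly exceeds $2+d/2$.

## 4 Minimax-Optimal Policy Learning with a Generative Model

The quarter comes from the access model. Dropping Bellman closure alone does not change the exponent.

**Theorem 4.1 (Generative-model upper bound).** *Under Assumption 2.1, $\widetilde O(\varepsilon^{-2-d/2}\log(2/\delta))$ generative-model samples suffice to return, with probability at least $1-\delta$, a policy satisfying $\|V^{\widehat\pi}-V^\star\|_\infty\le\varepsilon$.*

The exponent is optimal, since $\Omega(\varepsilon^{-2-d/2})$ samples are needed even for Bellman-convex MDPs (Anonymous, 2026, Theorem 4.2).

## 5 Conclusion

Convexity of $Q^\star$ alone halves the state dimension and removes the action dimension in the accuracy exponent, even on one trajectory. Lacking a simulator costs at most a quarter in this exponent, and the quarter is asymptotically sharp. The exact exponent for a fixed $d\ge2$ remains undetermined. For the Bellman-convex subclass with $d\ge2$, our results place it between $2+d/2$ and $2+d/2+1/4$.

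## A Appendix Roadmap

| Appendix part | Role |
|---|---|
| Section B | Earlier work and borrowed ideas |
| Section C | The regret bound, followed by its statistical and geometric ingredients |
| Section D | The two lower bounds |
| Section E | The generative-model bound |

Besides Sion's (1958) minimax theorem, we use the following facts in $\mathbb R^p$ (Grünbaum, 1960; Schneider, 2014).

- **John's theorem.** Every convex body $G$ satisfies $q+E\subseteq G\subseteq q+pE$ for some point $q$ and centered ellipsoid $E$. Hence $G$ contains a simplex of volume at least $c|G|$. If $G=-G$, some simplex lies between $cG$ and $G$.
- **Centerpoints.** A finitely supported measure has a point in the hull of its support such that every closed halfspace containing that point carries at least $1/(p+1)$ of the mass.
- **Grünbaum's inequality.** A halfspace containing the centroid of a convex body contains at least $1/e$ of its volume.
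- **Rogers–Shephard inequality.** Every convex body satisfies $|G-G|\le4^p|G|$.

## B Literature Review

**Convex Reinforcement Learning and Bandits.** The closest work is Anonymous (2026). Section E uses its proximal centers and convex action extraction, and Theorem 3.2(a) adapts its tangent-plane packing. Li et al. (2019) and Akhavan et al. (2024) treat contextual bandits that are convex in the action by binning the contexts. Their problems have no controlled dynamics.

**Online Learning in Continuous MDPs.** Adaptive discretization gives exponent $2+d+m$ in episodic Lipschitz problems (Sinclair et al., 2019). Hu and Simchi-Levi (2026) obtain minimax regret when rewards and transition densities have Sobolev smoothness. General eluder-dimension bounds have been proved under determinism (Wen and Van Roy, 2013) or Bellman completeness (Jin et al., 2021). Their complexity measures involve both states and actions.

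**Statistical Tools.** The forecaster is an instance of defensive forecasting (Vovk et al., 2005). Perdomo (2025) uses the fact that such forecasts remain valid when they influence outcomes. Condition (3) follows the multiscale confidence sets of Dümbgen (2003), and the sampling rule is a form of inverse-gap weighting (Abe and Long, 1999). Limiting error amplification to $1+O(1/H)$ is an idea of Jin et al. (2018). Section E uses interval cutting in the manner of Agarwal et al. (2013). Section D combines a tree embedding (Domingues et al., 2021) with the testing argument of Auer et al. (2002).

**Convex Geometry.** The bodies $M_t(x)$ in section C.3 are analogues of Macbeath regions. Pairing such regions with their polars is a technique from polytope approximation (Arya et al., 2012). Here the envelope changes over time, and the quarter arises from combining a count over lines with a count over affine functions.

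## C Proof of Theorem 3.1

The main argument uses two lemmas, which are proved afterward.

**Lemma C.1 (Confidence).** *There are forecasts satisfying (2). With probability at least $1-1/T$, for all $t\le T$ and $\psi\in\Psi$,*
$$Q\in\mathcal F_{t+1},\quad Q\text{ satisfies (3)},\quad\text{and}\quad\sum_{j\le t}\int\psi(\zeta_j(a))\,p_j(da)\le2n_t(\psi)+\Lambda. \tag{5}$$

**Lemma C.2 (Weight of the hard rounds).** *On the event (5), $\sum_{t\text{ hard}}\omega_t\lesssim\varepsilon^{1-\alpha}$.*

**Step 1: Reduce regret to the labels.** Any continuation has expected cost at least $Q^\star(S_t,A_t)$, so the conditional mean of $Z_t$ is at least this value. On the event (5), $\ell_t\le V^\star(S_t)$. Thus $X=\sum_t(Z_t-\ell_t)$ satisfies $\mathbb ER_T\le\mathbb EX+O(1)$.

Since $|Z_t-C_t-\gamma Z_{t+1}|\le\gamma^D\le1/T$,
$$(1-\gamma)X=\sum_t(C_t+\gamma\ell_{t+1}-\ell_t)+O(1).$$
Subtract $\theta X$ and use $\theta K\le L$ to obtain
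$$(1-\gamma-\theta)X\le\sum_t\big[(Y_t^--\ell_t)-\theta(Y_t^+-\ell_t)\big]+O(1).$$

**Step 2: Replace labels by forecasts.** By (2) with $\psi\equiv1$, this replacement costs $\widetilde O(\sqrt T)$. On the event (5), apply (3) to $Q$ and the test of $\{u^+\le\ell\}$. Since $Q(S_t,a_t)\ge\ell_t$, we get $\sum_t(\ell_t-u_t^+)_+\lesssim\sqrt T$. The definition of an easy action now gives
$$(1-\gamma-\theta)X\le\varepsilon T+\sum_{t\text{ hard}}e_t(a_t)+\widetilde O(\sqrt T).$$

**Step 3: Take expectations.** By (4), $e_t(a_t)$ has conditional mean $\omega_t$. The failure event contributes $O(1)$. Lemma C.2 yields
$$\mathbb ER_T\lesssim\varepsilon T+\varepsilon^{1-\alpha}+\sqrt T\lesssim T^{1-1/\alpha}.\qquad\square$$

### C.1 Proof of Lemma C.1

**Step 1: Construct the forecasts.** Treat each residue class of rounds modulo $D$ separately, so that all earlier labels in the class are available. Let $|\eta|$ range over the powers of two in $[1/T,1/(2B)]$. For each $\psi$ and $\eta$, define
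$$k^\pm_{\psi,\eta}=\prod_j\big(1+\eta\psi(\zeta_j)(Y_j^\pm-u_j^\pm)\big),$$
where $j$ runs over the earlier rounds of the class. For an action $a$ and $u\in[0,B]^2$, put
$$F^\pm(u)=\sum_{\psi,\eta}k^\pm_{\psi,\eta}\,\eta\,\psi(S_t,a,\ell_t,u).$$
By Brouwer's theorem, $u\mapsto\operatorname{proj}_{[0,B]^2}(u+F(u))$ has a fixed point. Take it as $u_t(a)$. It satisfies $\langle F(u),Y-u\rangle\le0$ for every $Y\in[0,B]^2$.

The sum of all the products therefore never increases, so each is at most $T^{O(1)}$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ bounds the contribution of one residue class to (2) by $|\eta|B^2n_t(\psi)+C\log T/|\eta|$. Optimizing over $\eta$ and summing over the $D$ classes proves (2).

**Step 2: Keep the true function.** Let $\widetilde Y_j=C_j+\gamma V^\star(S_{j+1})+Lr_j$. By (1), both $\widetilde Y_j-Q(S_j,a_j)$ and $Q(S_j,a_j)-Y_j^+$ have nonpositive conditional mean given the history through $a_j$. Substituting either for $Y_j^\pm-u_j^\pm$ in the products, with $\eta>0$, gives nonnegative supermartingales within each residue class.

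By Ville's inequality and a union bound, all of them stay below $T^{O(1)}$ with probability at least $1-1/(2T)$. As in Step 1, both $\psi$-weighted sums are then at most $\Lambda\sqrt{1+n_t(\psi)}$.

Suppose $Q\in\mathcal F_t$. Then $Y_j^-\le\widetilde Y_j$ for $j<t$, and $Y_t^-\le\widetilde Y_t+H$. Together with (2), this proves (3) for $Q$ and completes the induction.

**Step 3: Compare expected and actual counts.** A variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Apply this conditionally to $\psi(\zeta_j)$. Ville's inequality and a union bound give the last part of (5). □

We work on the event (5) for the rest of the proof. The next lemma contains all the statistical information we need.

**Lemma C.3 (Disagreement on a polyhedron).** *Let $g,g'\in\mathcal F_t$ and $T^{-1/2}\le\sigma\lesssim1$. Let $P$ be a set of triples $(s,a,\ell)$ defined by at most $d+m+6$ linear inequalities, and put $P_j=\{a:(S_j,a,\ell_j)\in P\}$. Sums run over hard rounds $j<t$.*

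*(a) If $g\ge\ell+2\sigma$ on $P$, then $\sum_jp_j(P_j\cap\{e_j\le\sigma\})\lesssim\sigma^{-2}$.*

*(b) If $g\le\ell+\sigma$ on $P$, then $\sum_j\omega_j\mu_j(P_j\cap\{e_j>2\sigma/\theta\})\lesssim\sigma^{-1}$.*

*(c) If $g\le\ell+\sigma$ and $g'\ge\ell+4\sigma/\theta$ on $P$, then $\sum_j\omega_j\mu_j(P_j)\lesssim\sigma^{-1}$.*

*Proof.* For (a), take the test of $P\cap\{u^+\le\ell+\sigma\}$. On its support, $g-u^+\ge\sigma/2$. So (3) gives $n_{t-1}(\psi)\lesssim\sigma^{-2}$, and (5) gives the claim.

For (b), use (4) to cover the relevant records by the sets $P\cap\{\sigma'\le u^--\ell\le2\sigma'\}$ with $\sigma'=2\sigma,4\sigma,\dots$. On each, $u^--g\ge\sigma'/2$, so its total $p_j$-mass is $\lesssim\sigma'^{-2}$ as before. There we also have $\omega_j\mu_j=e_jp_j\le(2\sigma'/\theta)p_j$. Sum over $\sigma'$.

For (c), split at $e_j=2\sigma/\theta$. Apply (b) to $g$, and apply (a) to $g'$ with $2\sigma/\theta$ in place of $\sigma$. □

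### C.2 Proof of Lemma C.2

Let $\Gamma=C\log T$, with a constant large enough for the comparisons below.

**Step 1: Assign a scale to each hard round.** Call $\tau>0$ *settled* at round $t$ if
$$|O_t(\tau)|\le32^m\,\big|\{a:Q(S_t,a)\le\ell_t+\kappa\tau\}\big|. \tag{6}$$
Every $\tau\ge H$ is settled, because the left set lies in a ball of radius $3\tau$ and the right set contains one of radius $24\tau$.

Let $\tau_t$ be the largest power of two that is unsettled or satisfies $\Gamma^2\tau\le\omega_t$. Then $T^{-1/2}\le\varepsilon/(2\Gamma^2)\le\tau_t<H$. Maximality gives $\omega_t<2\Gamma^2\tau_t$. It also shows that $2\tau_t$ is settled, so $0\le V(S_t)-\ell_t\le2\kappa\tau_t$.

**Step 2: Form classes.** Group the hard rounds by three pieces of data:

- the scale $\tau=\tau_t$;
- the number $\beta\in\tau\mathbb Z\cap[-3\kappa\tau,0]$ with $\ell_t-V(S_t)\in[\beta,\beta+\tau)$;
- whether $\tau$ is settled.

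There are $O(\log T)$ classes. Fix one and put
$$W=8\Gamma^2\tau,\qquad\lambda=\Gamma^{-4}.$$
Its weights are at most $W/4$. Also, $\lambda\Gamma W=8\tau/\Gamma$ is an arbitrarily small fraction of $\tau$. From now on, all rounds belong to this class.

**Step 3: Describe what is known about states.** Let $\mathcal P_t$ be the set of affine functions $\phi$ on $\mathbb R^d$ for which some $g\in\mathcal F_t$ satisfies $\phi(s)\le g(s,a)$ everywhere. These sets are closed, convex, and decreasing in $t$. They contain all affine minorants of $V$ and are closed under lowering. By the minimax theorem,
$$U_t(s):=\sup_{\phi\in\mathcal P_t}\phi(s)=\min_a\max_{g\in\mathcal F_t}g(s,a). \tag{7}$$
The function $U_t\ge V$ is convex and $K$-Lipschitz. Define pseudometrics, also decreasing in $t$, by
$$\delta_\phi(x)=\max\{W,V(x)-\phi(x)\},\qquad\rho_t(x,y)=\sup_{\phi\in\mathcal P_t}\Big|\log\frac{\delta_\phi(x)}{\delta_\phi(y)}\Big|.$$

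**Lemma C.4 (Two restrictions on a class).** *There is $w$ with $W\le w\lesssim1/\tau$ such that the following hold at every round $t$ of the class.*

*(G1) For each $\phi\in\mathcal P_t$, the rounds $j<t$ with $\phi(S_j)\ge V(S_j)+W$ have total weight at most $w$.*

*(G2) If $U_t(S_t+h)+V(S_t-h)\le2V(S_t)+\Gamma W$, then the rounds $j<t$ with $\rho_t(S_j,S_t+\lambda h)\le\lambda^2$ have total weight at most $w$.*

**Lemma C.5 (Counting under a shrinking envelope).** *If (G1) and (G2) hold, the class has weight $\lesssim wW^{-d/2-1/4}$. For $d=1$, it has weight $\lesssim wW^{-1/2}$.*

These lemmas bound the weight of each class by $\widetilde O(\tau^{1-\alpha})$, which is $\widetilde O(\varepsilon^{1-\alpha})$. This proves Lemma C.2. □

### C.3 Local Geometry

Let $\phi_x$ be a tangent affine function of $V$ at $x$. Define
$$G_t(x)=\{\nabla\phi:\phi\in\mathcal P_t,\ \phi(x)\ge V(x)-W\},$$
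$$M_t(x)=\{v:\langle q-q',v\rangle\le W\text{ for all }q,q'\in G_t(x)\}.$$

**Lemma C.6.** *Let $\phi\in\mathcal P_t$.*

*(i) If $v\in\vartheta M_t(x)$ with $\vartheta\le1$, then $|\langle\nabla\phi-\nabla\phi_x,v\rangle|\le\vartheta\delta_\phi(x)$ and $0\le(V-\phi_x)(x+v)\le\vartheta W$.*

*(ii) For $\vartheta\le1/2$, the $\rho_t$-ball of radius $\vartheta$ about $x$ lies between $x+\frac\vartheta4M_t(x)$ and $x+5\vartheta M_t(x)$.*

*(iii) If $\rho_t(x,y)\le1/10$ and $\phi(x)\ge V(x)+2W$, then $\phi(y)\ge V(y)+W$.*

*(iv) The symmetric convex body $M_t(x)$ lies between the centered balls of radii $W/(2K)$ and $V(x)+W+1$.*

*Proof.* The slopes of $\phi_x$ and of $\phi_x+(W/\delta_\phi(x))(\phi-\phi_x)$ belong to $G_t(x)$. This gives the first inequality in (i). Apply it to $\phi=\phi_{x+v}$ and put $\Delta=V(x)-\phi(x)\ge0$. Then
$$(V-\phi_x)(x+v)\le-\Delta+\vartheta\max\{W,\Delta\}\le\vartheta W.$$

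By (i), $V-\phi$ changes by at most $2\vartheta\delta_\phi(x)$ between $x$ and any point of $x+\vartheta M_t(x)$. This gives the first inclusion in (ii). For the second, let $\rho_t(x,y)\le\vartheta$. Each slope in $G_t(x)$ belongs to some $\phi\in\mathcal P_t$ with $(V-\phi)(x)=2W$. Then $(V-\phi)(y)\in[2We^{-\vartheta},2We^\vartheta]$, and subtracting for two slopes gives $y-x\in5\vartheta M_t(x)$.

Part (iii) follows from (i) and (ii). For (iv), all slopes have norm at most $K$. Also, by (i), each $v\in M_t(x)$ satisfies $2\|v\|-2\le V(x+v)+V(x-v)\le2V(x)+2W$. □

### C.4 Proof of Lemma C.4

**Step 1: Prove (G1).** Choose $g\in\mathcal F_t$ above $\phi$. Apply Lemma C.3(a) with $P=\{\phi(s)\ge\ell+W\}$ and $\sigma=W/2$. For each round counted in (G1), $P_j$ contains every action. Moreover, $p_j(e_j\le W/2)\ge1/2$ by (4) and Markov's inequality. There are thus $\lesssim W^{-2}$ such rounds, and their weight is $\lesssim1/\tau$.

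**Step 2: Normalize around a heavy cluster.** Suppose (G2) fails. Put $y=S_t+\lambda h$ and $M=M_t(y)$, and let $J$ be the set of rounds counted in (G2). Each application of Lemma C.3 below would bound the weight of $J$ by $\widetilde O(1/\tau)$, independently of $w$. We take $w$ larger than all these bounds, so each application gives a contradiction.

Subtract $\phi_y(s)$ from all functions and $\phi_y(S_j)$ from $\ell_j$. Lemma C.3 is unaffected, and now $Q\ge0$ and $V(y)=0$. For $j\in J$, Lemma C.6 gives
$$S_j\in y+5\lambda^2M,\qquad V(S_j),\,V(2y-S_j)\le\tau,\qquad\ell_j\in[\beta,\beta+2\tau].$$
To apply Lemma C.3 to a polytope $\Pi\subset\mathbb R^{d+m}$, we take $P=\Pi\times[\beta,\beta+2\tau]$.

Write $A(\sigma)=\{a:Q(y,a)\le\sigma\}$ and $v_0=|A(\tau)|>0$. Convexity gives $|A(k\tau)|\le k^mv_0$ for $k\ge1$.

The scale $4\kappa\tau$ is settled at each $j\in J$. Averaging with an optimal action at $2y-S_j$ maps the corresponding right-hand set of (6) into $A(4\kappa^2\tau)$ and shrinks it by one half. Hence $|O_j(4\kappa\tau)|\le Cv_0$. Since $\mathcal F_t\subseteq\mathcal F_j$,
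$$\mu_j(E)\ge\frac{c|E|}{v_0\log T}\quad\text{if some }g\in\mathcal F_t\text{ has }g(S_j,\cdot)\le\ell_j+4\kappa\tau\text{ on }E. \tag{8}$$

**Step 3: Build a prism of good actions.** Choose a simplex $\Delta$ with $cM\subseteq\Delta\subseteq M$, and a simplex $E_0\subseteq A(\tau)$ of volume at least $cv_0$. For each vertex $v$ of $\lambda\Delta$, let $a_v$ minimize $Q(y+v,\cdot)$. This minimum is at most $\lambda W\le\tau$. Therefore $Q\le\tau$ on
$$\Pi_0=\tfrac12(\{y\}\times E_0)+\tfrac12\operatorname{conv}\{(y+v,a_v)\}.$$
This polytope has $d+m+2$ facets, and its base $y+\lambda\Delta/2$ contains $y+5\lambda^2M$. Its fibers are $\varphi(s)+E$, where $\varphi$ is affine and $E$ is a simplex with centroid zero and volume at least $cv_0$. By (8), its fiber over $S_j$ has $\mu_j$-mass at least $c/\log T$.

Suppose $\tau$ is settled in this class. Then $\omega_j\ge\Gamma^2\tau$, so
$$\mu_j(e_j\le8\kappa\tau/\theta)\le8\kappa\tau/(\theta\omega_j)\le C\Gamma^{-2}.$$
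This removes at most half of the fiber's mass. Lemma C.3(b), with $g=Q$ and $\sigma=4\kappa\tau$, gives a contradiction. We may therefore assume that $\tau$ is unsettled.

**Step 4: Bound every candidate on a second prism.** Let $y'$ be a centerpoint of the weighted states $(S_j)_{j\in J}$, and put $E'=\varphi(y')+E/2$. We claim that every $g\in\mathcal F_t$ is at most $W$ on $\{y'\}\times E'$.

Otherwise take a tangent affine function of $g$ at a violating point $(y',\varphi(y')+k')$. At $(s,\varphi(s)+k)$, it has the form $\xi_1(s)+\xi_2(k)$. Cut $\Pi_0$ by $\xi_1(s)\ge\xi_1(y')$ and $\xi_2(k)\ge\xi_2(k')$. The first cut keeps at least $1/(d+1)$ of the weight. The second keeps a constant fraction of each fiber, by Grünbaum's inequality for $k'+E/2\subseteq E$. On the remainder, $Q\le\tau$ and $g\ge W$. Now (8) and Lemma C.3(c), with $\sigma=4\kappa\tau$, give a contradiction. This proves the claim.

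In particular, $U_t(y')\le W$. Let $\phi\in\mathcal P_t$ and $v\in M$. If $\phi(y)\ge-W$, Lemma C.6(i) gives $\phi(y+v)\le\phi(y')+2W\le3W$. Otherwise it gives $\phi(y+v)\le0$. So $U_t\le3W$ on $y+M$.

For each vertex $v$ of $\Delta$, let $a_v'$ attain (7) at $y+v$. Every member of $\mathcal F_t$, including $Q$, is at most $3W$ on
$$\Pi_1=\tfrac12(\{y'\}\times E')+\tfrac12\operatorname{conv}\{(y+v,a_v')\}.$$
The base of $\Pi_1$ lies between $y+cM$ and $y+M$, and its fibers are translates of $E/4$.

**Step 5: Locate the plausible actions at $y$.** Let $O$ be the set of actions $b$ with $g(y,b)\le\beta+4\tau$ for some $g\in\mathcal F_t$. Fix such $b$ and $g$, and put $\Pi_2=(1-\lambda)(y,b)+\lambda\Pi_1$. Then $g\le\beta+5\tau$ on $\Pi_2$. Its base contains every $S_j$ with $j\in J$, and its fibers have volume at least $c\lambda^mv_0$.

By (8) and Lemma C.3(c), with $\sigma=5\tau$ and $g'=Q$, some point of $\Pi_2$ must satisfy $0\le Q<\beta+22\tau/\theta$. Write it as $(1-\lambda)(y,b)+\lambda(y+v,b_1)$, where $v\in M$ and $Q(y+v,b_1)\le3W$. Choose $b_2$ with $Q(y-v,b_2)\le W$, and set
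$$\bar b=\frac{b_1+b_2}2,\qquad b'=\frac{(1-\lambda)b+2\lambda\bar b}{1+\lambda},\qquad\sigma_*=\beta+\frac{23\tau}\theta\ge\tau.$$
Convexity gives $Q(y,\bar b)\le2W$ and $b'\in A(\sigma_*)$.

Place the origin of the action space at a minimizer of $Q(y,\cdot)$. Then $\frac{2\lambda}{1-\lambda}\bar b\in A(\tau)$, and so
$$b=\tfrac{1+\lambda}{1-\lambda}b'-\tfrac{2\lambda}{1-\lambda}\bar b\in2\big(A(\sigma_*)-A(\sigma_*)\big).$$
Thus, if $O$ is nonempty, $\sigma_*\ge\tau$ and $|O|\le8^m|A(\sigma_*)|$.

**Step 6: Transfer the bound to $S_t$.** Put $x=S_t$. The hypothesis of (G2) gives
$$(U_t-\phi_x)(x+h)\le\Gamma W,\qquad(V-\phi_x)(x-h)\le\Gamma W,\qquad(V-\phi_x)(y)\le\lambda\Gamma W.$$
Let $a^+$ attain (7) at $x+h$. If $a\in O_t(\tau)$ has witness $g$, then
$$g(y,(1-\lambda)a+\lambda a^+)\le\phi_x(y)+(1-\lambda)(\beta+2\tau)+\lambda\Gamma W\le\beta+4\tau.$$
So $O$ is nonempty and $|O_t(\tau)|\le2^m|O|$.

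Let $a^-$ minimize $Q(x-h,\cdot)$. Since $x=(y+\lambda(x-h))/(1+\lambda)$, each $a\in A(\sigma_*)$ satisfies
$$Q\Big(x,\frac{a+\lambda a^-}{1+\lambda}\Big)\le V(x)+\sigma_*+2\lambda\Gamma W\le\ell_t+\kappa\tau.$$
Hence $|A(\sigma_*)|\le2^m|\{a:Q(x,a)\le\ell_t+\kappa\tau\}|$. The three volume inequalities give (6). This contradicts the assumption that $\tau$ is unsettled. □

### C.5 Proof of Lemma C.5

Put $\vartheta=\lambda^2/4$. We bound the weight near a point and near a line, and then count the rounds in two ways.

**Step 1: Bound the weight near a point.** The rounds $j\le t$ with $\rho_t(S_j,S_t)\le\lambda^2$ have weight at most $2w$. Otherwise those before $t$ weigh more than $w$. Then (G1) and Lemma C.6(iii) force $U_t(S_t)\le V(S_t)+2W$, which contradicts (G2) with $h=0$.

**Step 2: Bound the weight near a line.** Fix a line, and consider the rounds $j$ for which it contains a point $y_j$ with $\rho_j(S_j,y_j)\le\vartheta$. We show that their weight is
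$$\lesssim wW^{-1/2}. \tag{9}$$
For $d=1$, this proves the lemma.

*Flat intervals.* By Lemma C.6, the $y_j$ lie in a segment of length $O(1)$. Identify the line with $\mathbb R$, and let $V'$ be the right derivative along it. Cut the segment where $y+V'(y)$ crosses multiples of $\sqrt W$. On each piece, the length and the change of slope are at most $\sqrt W$, so $V$ is within $W$ of a tangent.

Subdivide each piece geometrically toward its endpoints, until every interval has length at most $W$ or has its triple inside the piece. We obtain $\lesssim W^{-1/2}$ intervals $I$. Each has an affine $\chi$ with
$$\chi\le V\le\chi+C_1W\quad\text{within distance }|I|+W\text{ of }I.$$
It suffices to show that the rounds with $y_j\in I$ have weight $\lesssim w$.

*Known points.* Call $y\in I$ *known* at time $t$ if $U_t(y)\le\chi(y)+(C_1+2)W$. Known points form an interval that grows with $t$. Suppose $y$ is at distance at least $r$ from both ends of a known interval. For $\phi\in\mathcal P_t$ with $\phi(y)\ge V(y)-W$, the slope of $\phi-\chi$ along the line has size $O(W/r)$. So $M_t(y)$ contains vectors along the line of length $c\max\{r,W\}$. By Lemma C.6(ii), every known interval splits into $n=O(\vartheta^{-1}\log T)$ pieces of $\rho_t$-diameter at most $\vartheta$.

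*Anchors.* Call a known point $z$ an *anchor* at time $t$ if the rounds $j<t$ with $\rho_t(S_j,z)\le\lambda^2$ weigh more than $w$. An anchor remains one at later times.

Any collection of past rounds with weight above $(n+2)w$ has an anchor in the hull of its points $y_j$. To see this, consider the interval of points that have weight above $w$ on each closed side. It carries weight above $nw$. If one of its points were not known, some $\phi\in\mathcal P_t$ would exceed $\chi+(C_1+2)W$ on an entire side of it. This contradicts (G1) and Lemma C.6(iii). So the interval is known, one of its $n$ pieces has weight above $w$, and any point of that piece is an anchor.

*No later point lies just outside two anchors.* Let $z\le z'$ be anchors at time $t$, and put $r=\max\{z'-z,W\}$. We claim that $y_t\notin[z-\lambda r/4,z]$. By symmetry, also $y_t\notin[z',z'+\lambda r/4]$.

Suppose the claim fails. Set $h_0=(z-y_t)/\lambda$ and $h=(z-S_t)/\lambda$. Since $S_t-y_t\in5\vartheta M_t(y_t)$,
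$$S_t\pm h=y_t\pm h_0+v_\pm,\qquad v_\pm\in\tfrac14M_t(y_t).$$
Write $\phi_0=\phi_{y_t}$. The bounds $\chi\le V\le\chi+C_1W$ control symmetric second differences, so $V\le\phi_0+CW$ between $y_t-2h_0$ and $y_t+2h_0$. Averaging the points $y_t-2h_0$ and $y_t+2v_-$ gives $(V-\phi_0)(S_t-h)\le CW$.

Next, $U_t\le\chi+CW$ on $[z,z+r]$, by convexity if $r=z'-z$ and by Lipschitz continuity otherwise. For $\phi\in\mathcal P_t$, put $\xi_i=(\phi-\phi_0)(y_t+ih_0)$. Then $\xi_1,\xi_2\le CW$ and $\xi_0=2\xi_1-\xi_2$. Lemma C.6(i) gives
$$(\phi-\phi_0)(S_t+h)\le\xi_1+\tfrac14\max\{W,-\xi_0\}=\max\{\xi_1+\tfrac W4,\ \tfrac{\xi_1}2+\tfrac{\xi_2}4\}\le CW.$$
Adding the two bounds yields $U_t(S_t+h)+V(S_t-h)\le2V(S_t)+CW$. Since $S_t+\lambda h=z$ is an anchor, this contradicts (G2).

*Growth.* Split the rounds with $y_j\in I$ into consecutive blocks of weight between $(4n+5)w$ and $(4n+6)w$, and a remainder. The first block produces an anchor. Let $[z,z']$ be the hull of the anchors selected so far. In the next block, points in $[z,z']$ weigh at most $2nw$, by Step 1 on each piece. So weight above $(n+2)w$ lies on one side, at distance at least $\lambda r/4$, and produces an anchor there.

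Each block therefore lengthens the hull by at least $\frac\lambda4\max\{z'-z,W\}$. There are $O(\lambda^{-1}\log T)$ blocks, which proves (9).

**Step 3: Count using lines.** Write $G_j=G_j(S_j)$ and $M_j=M_j(S_j)$. John's theorem gives $q_j+E_j\subseteq G_j\subseteq q_j+dE_j$, and hence
$$\tfrac W{2d}E_j^\circ\subseteq M_j\subseteq\tfrac W2E_j^\circ,$$
where $E_j^\circ$ is the polar ellipsoid. By Lemma C.6(iv), the semiaxes of $E_j$ are $\gtrsim W$, and they are at most $K$.

Split the class into $O(\log^2T)$ groups, in each of which the longest semiaxis lies in some $[b,2b)$ and the product of the semiaxes lies in some $[v,2v)$. Fix a group, and let $N$ be its weight.

The $d-1$ longest semiaxes of $WE_j^\circ$ have product of order $W^{d-1}b/v$. So some coordinate hyperplane projection of $B_j=S_j+\frac\vartheta4M_j$ has measure $\gtrsim W^{d-1}b/v$. All the $B_j$ lie in a ball of radius $O(1)$. Integrating (9) over axis-parallel lines gives
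$$N\,W^{d-1}b/v\lesssim wW^{-1/2}. \tag{10}$$

**Step 4: Count using affine functions.** Give affine functions Lebesgue measure in slope and intercept. The set
$$\mathcal R_j=\{\phi:\nabla\phi\in q_j+E_j/2,\ \ V(S_j)-W\le\phi(S_j)\le V(S_j)\}$$
has measure of order $vW$. Comparing with $\phi_{S_j}$ shows that each $\phi\in\mathcal R_j$ satisfies $-8db\le\min_{\|x\|\le1}(V-\phi)\le W$. Its slope has norm at most $K$. The union of the $\mathcal R_j$ therefore has measure $O(b+W)\lesssim b$.

We claim that each $\phi^*$ is covered by weight $\lesssim w$. Let $q^*$ be its slope, and let $t$ be the last round in the group that covers it. For $q\in G_t$, the function
$$\phi^q(x)=V(S_t)-W+\langle q,x-S_t\rangle$$
belongs to $\mathcal P_t$. For every round $j$ covering $\phi^*$,
$$\phi^q(S_j)-V(S_j)\ge\langle q-q^*,S_j-S_t\rangle-2W. \tag{11}$$
Apply (G1) to the $2d$ slopes obtained by moving $q^*$ by plus or minus half of each semiaxis of $E_t$. After discarding weight $2dw$, the remaining rounds satisfy $S_j-S_t\in CM_t$.

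For these rounds, (11) gives $\phi^q(S_j)\ge V(S_j)-CW$ for every $q\in G_t$. Since $\phi^q\in\mathcal P_j$, mixing it with $\phi_{S_j}$ shows that $G_t-G_t\subseteq C(G_j-G_j)$. Hence $M_j\subseteq CM_t$.

Their bodies $B_j$ thus lie in $S_t+CM_t$, and each has volume $\gtrsim|M_t|$ by the choice of group. By Step 1, any point is covered by these bodies with weight at most $2w$. Integrating over $S_t+CM_t$ proves the claim. Consequently,
$$N\,vW\lesssim wb. \tag{12}$$

**Step 5: Multiply the counts.** The parameters $b$ and $v$ cancel in the product of (10) and (12), leaving $N^2W^d\lesssim w^2W^{-1/2}$. So $N\lesssim wW^{-d/2-1/4}$. Summing over the groups completes the proof. □

### C.6 Policy-Learning Consequence

Restart from $\nu$ with probability $1-\sqrt\gamma$ after each step, and use discount factor $\sqrt\gamma$. The optimal Q function of this new MDP is $Q^\star$ plus a constant, so Theorem 3.1 applies with the same action gaps.

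Between restarts, CCE follows a history-dependent policy $\pi$. Its expected regret in that episode is
$$\mathbb E^\pi\sum_{i\ge0}\gamma^{i/2}\mathrm{gap}_i\ge\mathbb E^\pi\sum_{i\ge0}\gamma^i\mathrm{gap}_i=V^\pi(\nu)-V^\star(\nu).$$
Run $n$ episodes with $T=Cn\log n$, playing arbitrarily after time $T$. The expected overrun is $O(1)$. The policy of a uniformly chosen episode then has expected suboptimality $\widetilde O(n^{-1/\alpha})$.

## D Proof of Theorem 3.2

Before rescaling, take $\mathcal S=[-2d,2d]^d$. Let $\mathcal A\subset\mathbb R^m$ be the simplex of distributions on $m+1$ choices. Costs are Bernoulli. Write $\tau_x(s)=\|s\|^2-\|s-x\|^2$, which is affine in $s$.

### D.1 Part (a)

Choose $N\asymp\delta^{-d/2}$ points that are $\sqrt\delta$-separated. Let the next state be uniform on them, regardless of the current state and action. At each point $x$, choose $\pi_x(a)$ independently and uniformly from $\{a_1,1-a_1\}$. For a small constant $c_0$, use the mean cost
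$$\tfrac12+c_0\max_x\{\tau_x(s)-\delta\pi_x(a)\}.$$
Every Bellman target is this convex function plus a constant, so the MDP is Bellman-convex. At $s=x$, the maximum equals $\|x\|^2-\delta\pi_x(a)$.

Choose $\delta$ so that $T$ is a small constant multiple of $N\delta^{-2}$. Changing one $\pi_x$ changes the law of the history by KL divergence $O(\delta^2T/N)$, and hence by total variation at most $1/2$. At $x$, the gaps of any action under the two alternatives sum to $c_0\delta$. Each new state is independent of the past, so the average regret is $\Omega(\delta T)=\Omega(T^{1-1/(2+d/2)})$. □

### D.2 Part (b)

The trajectory passes through nested shells. Each shell carries small, sharply curved clusters of states, on which we place a tree with one hidden good leaf.

**Step 1: Construct the shells.** Let $b$ be a large integer, and put
$$k=d-1,\quad\sigma=b^{-2d-2},\quad\varsigma=b^2\sigma,\quad J=b^{4d-8},\quad\delta=\Big(\frac\sigma{16d}\Big)^2.$$
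Write states as $(y,z)\in\mathbb R^k\times\mathbb R$. Let $o_1,o_2,\dots$ cycle through $\sigma\{0,\dots,b^2-1\}^k$. The centers of shell $r\le J$ are
$$c=(y_c,z_c),\qquad y_c\in(o_r+\varsigma\mathbb Z^k)\cap[0,1)^k,\qquad z_c=r\varsigma^2-\|y_c\|^2.$$
Distinct centers are $\sigma$-separated: if their $y$-coordinates agree, their $z$-coordinates differ by at least $b^{2k}\varsigma^2=\sigma$.

The cluster at $c$ consists of the points
$$x_{c,h}=c+\big(h,\,-2\langle y_c,h\rangle-b^2\|h\|^2\big),\qquad h\in\frac{\sqrt\delta}b\{0,\dots,b-1\}^k.$$
They lie within $\sigma/4$ of $c$ and satisfy $z+\|y\|^2\le r\varsigma^2$. Each shell has $N=b^k\varsigma^{-k}=b^{2d^2-d-1}$ points.

Also choose $J$ *roots* with $z=-2d$ and distinct $y\in\sigma\mathbb Z^k\cap[0,1)^k$. Each is a singleton cluster. If $x$ lies in the cluster at $c$ and $c'$ is another center, then
$$\tau_{c'}(x)\le\tau_c(x)-\sigma^2/2\le\tau_c(x)-\delta. \tag{13}$$

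**Step 2: Separate the points of a cluster.** For $x=x_{c,h}$ in shell $r$, define
$$\psi_x(y,z)=z-z_c+2\langle y_c+b^2h,\,y-y_c\rangle-b^2\|h\|^2.$$
This affine function has bounded slope, and $\psi_x(x_{c,h'})=-b^2\|h-h'\|^2$. So it vanishes at $x$ and is at most $-\delta$ on the rest of the cluster. Since $b^2\|h\|\le\varsigma/16$,
$$\psi_x(y,z)\le z+\|y\|^2-r\varsigma^2-\|y-y_c\|^2+\tfrac\varsigma8\|y-y_c\|.$$
Hence $\psi_x\le0$ at all roots, on earlier shells, and on the other clusters of shell $r$. It is also nonpositive on any later cluster whose center $c'$ satisfies $\|y_{c'}-y_c\|\ge3\sqrt J\varsigma$.

**Step 3: Place the trees.** Let $D$ be the largest depth for which a complete $(m+1)$-ary tree has at most $N/2$ nodes. It has $N'\asymp N$ leaves. Choose $J$ independent uniform root-to-leaf paths, called *secrets*.

For $r=1,\dots,J$, place tree $r$ at root $r$, with its other nodes in shell $r$. Use a fixed placement rule that depends only on earlier secrets. *Mark* the shell clusters met by its secret path. Later trees must avoid every cluster whose center is within $y$-distance $3\sqrt J\varsigma$ of a marked center.

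In each shell, at most $JD(7\sqrt J)^k=O(Db^{2d^2-2d-4})$ of the $b^{2d^2-2d}$ clusters are excluded. So all trees fit when $b$ is large.

**Step 4: Define a convex optimal Q function.** For a node $x$ off the secret paths, put $u_x=0$. At a secret leaf, put $u_x=-\delta$. At a secret node of depth $i<D$, let $u_x(a)$ be $-\delta\gamma^{D-i}$ times the probability that $a$ assigns to the secret child.

Let $c(x)$ be the center of the cluster containing $x$. Put $\phi_x=\tau_{c(x)}+\psi_x$ if that cluster is marked, and $\phi_x=\tau_{c(x)}$ otherwise. The function
$$Q_0(s,a)=\max_{\text{nodes }x}\{\phi_x(s)+u_x(a)\}$$
is convex, with range and Lipschitz constant bounded independently of $b$. Since $-\delta\le u_x\le0$, equation (13) and Step 2 give
$$Q_0(x,a)=\tau_{c(x)}(x)+u_x(a)\quad\text{at every node }x. \tag{14}$$

At an internal node, the action is the distribution of the next child. Let $n=\lfloor c_1N'/\delta^2\rfloor$, with $c_1$ small. From a leaf of tree $r<J$, move to root $r+1$ with probability $1/n$ and to root $r$ otherwise. Leaves of tree $J$ return to its root. All other states are absorbing. The trajectory starts at root 1.

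Set $Q^\star=H/2+c_0Q_0$ and $V^\star=\min_aQ^\star$. Define the mean cost to be $Q^\star-\gamma PV^\star$, where $P$ is the transition kernel. For small $c_0$, it lies in $[1/4,3/4]$. The Bellman equation holds by construction, so Assumption 2.1 is satisfied.

At internal nodes, the terms $u_x$ cancel from the cost. Root values do not depend on the secrets. So, by (14), secret $r$ affects the observations in trees $1,\dots,r$ only by lowering the mean cost at its leaf by $c_0\delta$.

**Step 5: Bound the regret in one tree.** A *pass* is one descent from a root to a leaf. The numbers of passes in the first $J-1$ trees are independent geometric variables with mean $n$, independent of the secrets and the learner. Condition on them and on the history before a tree that receives at least $n$ passes.

Let $n_x$ count the visits to leaf $x$ in the first $n$ passes. Write $\mathbb E_x$ for expectation when $x$ is secret, and $\mathbb E_0$ when no leaf cost is lowered. The KL chain rule and Pinsker's inequality give
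$$\mathbb E_xn_x\le\mathbb E_0n_x+Cn\delta\sqrt{\mathbb E_0n_x}.$$
Since $\sum_x\mathbb E_0n_x=n$, the average over $x$ is at most $n/N'+Cn\delta\sqrt{n/N'}\le n/2$.

At a secret internal node, the action gap is at least $c_0\delta\gamma^D$ times the probability of leaving the path. The tree therefore contributes expected regret at least $c_0n\delta\gamma^D/2$.

**Step 6: Sum over the trees.** For large $b$, with probability at least $1/2$, the first $J-1$ trees use at most $2Jn$ passes and at least $J/4$ of them receive $n$ passes or more. Choose the largest $b$ with $2Jn(D+1)\le T$. We have
$$Jn\asymp\delta^{-\alpha_0},\qquad\alpha_0=2+\frac{2d^2+3d-9}{4(d+1)}=2+\frac d2+\frac14-\frac5{2(d+1)}.$$
Thus $Jn\ge cT/\log T$ and $\delta\ge cT^{-1/\alpha_0}$. Since $(m+1)^D\le N\le\delta^{-d/2}$, the condition on $\gamma$ gives $\gamma^D\ge\delta^\iota$ with $\iota=1/(2d^2)$. Some choice of secrets therefore forces
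$$\mathbb ER_T\ge cT^{1-(1+\iota)/\alpha_0}/\log T.$$
For $d\ge12$, we have $\alpha_0\iota<1/(2(d+1))$. Hence $\alpha_0/(1+\iota)>\alpha'$, which absorbs the logarithm. □

## E Proof of Theorem 4.1

An inaccurate continuation value gives a biased, possibly nonconvex oracle for $Q^\star$. We minimize through this oracle while barely increasing its error.

**Lemma E.1 (Minimization with a biased oracle).** *Fix $\xi\in(0,1)$. Let $F$ be continuous and convex on a compact convex subset of $\mathbb R^p$, with values in $[0,B]$. Given an oracle with error at most $\eta$, one can obtain an answer at most $\min F+(1+\xi)^p\eta$ using $O_{p,\xi}(\log^p(2+B/\eta))$ queries.*

**Step 1: Contract the value error.** Suppose $v:\mathcal S\to[0,H]$ satisfies $\|v-V^\star\|_\infty\le\eta$. Averaging $\widetilde O(\eta^{-2}\log(2/\delta))$ fresh labels $C+\gamma v(S')$ evaluates $Q^\star$ to error $(\gamma+\xi)\eta$. Hoeffding's inequality and a union bound cover all queries below.

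Consider the Moreau envelope
$$M(u)=\min_{(s,a)\in\mathcal X}\{Q^\star(s,a)+\tfrac12\|s-u\|^2\}.$$
Apply Lemma E.1 at each point of a grid of spacing $c\sqrt{\xi\eta}$ in $[-K-1,K+1]^d$. There are $O(\eta^{-d/2})$ such points. Since $\nabla M$ is 1-Lipschitz, multilinear interpolation adds error at most $\xi\eta$. Call the interpolant $\widehat M$.

For $s\in\mathcal S$, we have $V^\star(s)=\max_u\{M(u)-\frac12\|s-u\|^2\}$, with a maximizer in this box. Substitute $\widehat M$ and clip to $[0,H]$. The resulting estimate of $V^\star$ has error at most
$$\big((1+\xi)^{d+m}(\gamma+\xi)+\xi\big)\eta\le\tfrac{1+\gamma}2\eta$$
for a small constant $\xi$. Start from $v=0$ and repeat until a phase has been run with $\eta\le c\varepsilon$. This uses the stated number of samples.

**Step 2: Extract a policy.** For each center $u$, the last phase supplies a pair $(s_u,a_u)$ that is $O(\eta)$-optimal for $M(u)$, and an estimate $t_u$ of $Q^\star(s_u,a_u)$ with error at most $\eta$.

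For $\|q\|\le K$, let $s_q$ minimize $V^\star(s)-\langle q,s\rangle$ over $\mathcal S$. Take a center $u$ within $\sqrt\eta$ of $s_q+q$. Completing the square gives
$$t_u-\langle q,s_u\rangle\le V^\star(s_q)-\langle q,s_q\rangle+O(\eta).$$
By the minimax theorem, for each $s\in\mathcal S$,
$$\min_\pi\Big\{\sum_u\pi_ut_u+K\Big\|s-\sum_u\pi_us_u\Big\|\Big\}\le V^\star(s)+O(\eta),$$
where $\pi$ ranges over probability vectors. For a minimizer $\pi$, play the projection of $\sum_u\pi_ua_u$ onto $\mathcal A(s)$. Convexity, Lipschitz continuity, and (1) bound its action gap by $O(\eta)$. The policy loss is therefore $O(H\eta)\le\varepsilon$. □

### E.1 Proof of Lemma E.1

For $p=1$, maintain an interval containing a minimizer. Query $n+1$ equally spaced points in it, where $n=\lceil24/\xi\rceil$.

If two interior answers differ by more than $2\eta$, discard the part beyond the worse point. This keeps the minimizer and removes at least a $1/n$ fraction of the interval.

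Otherwise all interior values are within $4\eta$ of each other. Move from the minimizer toward the farther endpoint, and let $x$ be the first interior grid point met. Comparing $x$ with the last interior grid point on that side gives
$$F(x)-\min F\le\tfrac3n\big(F(x)-\min F+4\eta\big).$$
So $x$ is $\xi\eta$-optimal, and we stop.

If this never happens, then after $O_\xi(\log(2+B/\eta))$ rounds the interval has shrunk by a factor $\xi\eta/(2B)$. By convexity, one of its endpoints is then $\xi\eta$-optimal. In both cases, some answer is at most $\min F+(1+\xi)\eta$.

For $p>1$, apply this procedure to the minimum over the last $p-1$ coordinates, which is convex in the first. By induction, the smallest answer of a recursive call evaluates that minimum to error $(1+\xi)^{p-1}\eta$. □
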